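# The optimal accelerated rate under independent and history-dependent failures of the proximal step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study composite convex minimization when the proximal step, taken with a fixed stepsize, sometimes returns an arbitrary point without warning. Suppose first that each call fails with conditional probability at most $p<1/2$, and that a bound on the distance to a solution is known. We give a randomized method that reaches error $O(N^{-2}+\sqrt\varepsilon)$ with probability $9/10$ after $N$ calls. Here $\varepsilon$ is the tolerance of a successful call, and the error is measured by the Moreau envelope. Our main result is that independence cannot be dropped. If a fraction $\rho>0$ of the calls may fail depending on the queries, then every randomized algorithm on $\ell^2$ has worst-case error $\Omega(N^{-2}(\ln N)^{\rho/61})$. This holds even if all other proximal answers are exact and reliable objective values of any fixed positive accuracy are available. Finally, for proximal point problems with exact successful calls, every exponent below 2 remains attainable when $\rho$ is small enough.

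## 1 Introduction

A linear inverse problem $Ax=b+w$ is usually solved by minimizing a data-fit term plus a convex penalty. This leads to the model

$$\min_x\{F(x)=f(x)+g(x)\},\tag{1.1}$$

where $f$ is smooth and convex and $g$ is convex. FISTA [2] solves (1.1) at the optimal rate $O(N^{-2})$ with $N$ proximal steps. For many penalties these steps have no closed form. They are then computed by an inner solver, which is often randomized.

Sun, Barrio, Jiang and Cheng [1] analyze FISTA when the error of the inner solver, or its conditional mean, obeys a bound that does not depend on the history of the run. They also observe that the catalyst scheme [3] is the case $f=0$. Their work suggests two questions. How much noise is compatible with the optimal rate? And does independence from the history matter, or is it only convenient for the analysis?

We address both questions for *failures*: calls that return an arbitrary point and are not flagged as wrong. There are three results.

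–1– Independent failures of any fixed probability $p<1/2$ cost only a constant factor, at constant confidence and with a known bound on the distance to a solution (Theorem 1). Repeating each step and taking a median gives only $O(N^{-2}\ln^2N)$.

–2– History-dependent failures of any fixed positive frequency rule out the rate $O(N^{-2})$ on $\ell^2$ (Theorem 2). The lower bound covers all randomized algorithms that use the given proximal stepsize. It allows unlimited memory, repeated queries, and monitoring of the objective to any fixed positive accuracy.

–3– For $f=0$ and exact successful calls, a recursive catalyst attains $O(N^{-2+\beta})$ under a constant fraction $\rho(\beta)>0$ of history-dependent failures, for each $\beta>0$ (Theorem 3).

Thus an otherwise exact solver that fails independently on 49% of its calls permits the optimal rate, while one that fails on a well-chosen 1% does not. The lower bound grows slowly and its constants are large, so its content is qualitative. We do not determine the exact rate under history-dependent failures.

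Section 2 defines the error rules and the algorithm. Section 3 proves the first two results, Section 4 proves the third, and Section 5 concludes.

## 2 The algorithm and preliminaries

We work in a real separable Hilbert space. The function $f$ is convex with $L$-Lipschitz gradient, and $\nabla f$ is available exactly. The function $g$ is proper, closed and convex. We assume that $F$ has a minimizer $x^*$ with $\|x^*\|\le R$, and write $F^*=F(x^*)$.

Fix $r>0$ and $\varepsilon\ge0$. A *proximal call* at $q$ returns a point $\tilde x$. It *succeeds* if

$$g(\tilde x)+\tfrac r2\|\tilde x-q\|^2\le\min_x\{g(x)+\tfrac r2\|x-q\|^2\}+\varepsilon,$$

and otherwise it *fails*. We compare two rules.

1. $\mathcal R_i(p)$, independent failures: given the whole past, including the current query, each call fails with probability at most $p$.
2. $\mathcal R_h(\rho)$, history-dependent failures: at most $\rho N$ of the $N$ calls fail, and the choice of these calls may depend on the queries.

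Under both rules the content of a failed answer is arbitrary. In the lower bound we also allow *value calls*. These never fail, return $F(q)$ within a fixed error $\varepsilon'>0$, and count toward $N$.

The analyses in [1, 4, 5, 6] bound the size of every error or of its mean. In [7] the admissible errors depend on the iterates. The lower bounds for relative errors in [8] concern an oracle that may perturb every answer. Under $\mathcal R_i$ the errors need not have any moments, and under $\mathcal R_h$ most answers may be exact.

The usual protection against independent failures is a median of repeated calls [9], as in [10]. For general computations its logarithmic cost cannot be avoided [11]. Randomized multilevel estimators [12] remove logarithms from proximal methods when the inner solver has a mean-square guarantee [13, 14]; see also [15]. Our algorithm combines these two devices with a screening step that creates the missing moment bound. Its outer loop is a standard stochastic accelerated method [16].

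The rule $\mathcal R_h$ comes from searching with lies, where a small constant fraction of lies costs only a constant factor [17, 18]. We know of no earlier lower bound that separates the two rules for accelerated methods.

### 2.1 New algorithm

Assume $r\ge2L$. After dividing $F$ and $\varepsilon$ by $r$, we may take $r=1$. Let $G(y)=y-\operatorname{prox}_F(y)$. For an integer $n\ge16$ put

$$\gamma=1-2p,\qquad \Delta=\sqrt{2\varepsilon},\qquad \Gamma=Rn^{-3/2},\qquad D=\lceil\log_2n\rceil .$$

The *median* of a list of points is the member that is the center of the smallest ball containing more than half of the list. We estimate $G(y)$ in three layers.

* **Trial of order $i$.** Set $u_0=y$. For $l=1,\dots,i$, let $u_l$ be the median of $\lceil8i/\gamma^2\rceil$ calls at $y-\nabla f(u_{l-1})$. The result is $y-u_i$.
* **Screened estimate $H_j$.** For $l=0,1,\dots$, run a trial of order $j+l$. Return the first result whose norm is at most $2^l\Gamma$.
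* **Estimate $\hat G$.** Compute $H_1,H_2,\dots,H_D$ in turn. After each one toss a fair coin, and stop at the first tail. With $\chi_j$ the indicator that the first $j$ coins are heads, return
$$\hat G=H_1+\sum_{j=1}^{D-1}2^j\chi_j(H_{j+1}-H_j).$$

**Accelerated method with screened estimates**

Step 0: Set $x^0=z^0=0$, $V=10^4$, $\tau=1/(2V)$ and $A_k=k(k+1)/2$.

Step $k$ $(1\le k\le n)$: With $\hat G_k$ the estimate at $y^k$, compute

$$\begin{cases}y^k=(A_{k-1}x^{k-1}+kz^{k-1})/A_k,\\ x^k=y^k-\tau\hat G_k,\\ z^k=\operatorname{proj}_{\{\|z\|\le R\}}\big(z^{k-1}-\tfrac12\tau^2k\,\hat G_k\big).\end{cases}\tag{2.1}$$

### 2.2 Preliminaries

The Moreau envelope $F_r(x)=\min_u\{F(u)+\frac r2\|u-x\|^2\}$ is convex, satisfies $F_r\le F$, and has the same minimizers and minimum as $F$. The gradient of $F_1$ is $G$, which is 1-Lipschitz.

If $x^+$ is a successful answer at $x-\nabla f(x)/r$ and $r\ge L$, then smoothness and convexity of $f$ give

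$$F(x^+)\le F_r(x)+\varepsilon.\tag{2.2}$$

So one further successful call turns a bound on $F_r$ into a bound on $F$.

We will also use the following fact. If two convex functions coincide near the proximal point of one of them, then they have the same proximal point for that query. The letters $c,C$ denote positive absolute constants.

## 3 Convergence rates

### 3.1 Independent failures

In Lemmas 1 and 2 we assume $\mathcal R_i(p)$ with $p<1/2$, $r=1\ge2L$, and $\Delta\le R/n^2$.

**Lemma 1.** *Let $G=G(y)$. Conditionally on the past, the estimate at $y$ satisfies*

$$\|\mathbb E\hat G-G\|\le\frac{8R}{n^2}+\frac{2\|G\|}n,\qquad \mathbb E\|\hat G\|^2\le V(\|G\|^2+\Gamma^2).$$

*Its expected number of calls is at most $C\gamma^{-2}\ln^3(e+\|G\|/\Gamma)$.*

*Proof.* By strong convexity, a successful answer is within $\Delta$ of the exact proximal point. If more than half of a list succeeds, the ball defining the median has radius at most $2\Delta$ and contains a successful answer. The median is then within $3\Delta$ of the exact point.

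By the Azuma–Hoeffding inequality, all lists in a trial of order $i$ have a successful majority, except with probability $ie^{-4i}\le16^{-i}$. Call the trial *good* in that case. The map $u\mapsto\operatorname{prox}_g(y-\nabla f(u))$ is a $\frac12$-contraction with fixed point $\operatorname{prox}_F(y)$. Hence a good trial has error at most $2^{-i}\|G\|+6\Delta$.

Put $Z=\|G\|+\Gamma$. A bad trial of order $j+l$ that passes the screen has error at most $2^lZ$. Therefore

$$\mathbb E\|H_j-G\|^2\le(2^{-j}Z+6\Delta)^2+\sum_{l\ge0}16^{-j-l}4^lZ^2,$$

which gives

$$\|H_j-G\|_{L^2}\le2^{1-j}Z+6\Delta.\tag{3.1}$$

Couple the run with one in which all coins are heads. That run defines $H_1,\dots,H_D$ independently of the actual coins, and the two runs agree until the first tail. Thus $\mathbb E\hat G=\mathbb EH_D$, and (3.1) gives the first bound.

Since $2^{D-1}\le n$ and $\sqrt n\,\Delta\le\Gamma$, Minkowski's inequality gives

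$$\|\hat G\|_{L^2}\le8Z+\sum_{j=1}^{D-1}2^{j/2}(3\cdot2^{-j}Z+12\Delta)\le60Z.$$

This proves the second bound.

A trial of order $i$ makes at most $9i^2/\gamma^2$ calls. A good trial passes the screen once $2^l\ge6+2\|G\|/\Gamma$. So $H_j$ costs at most $C\gamma^{-2}(j+\ln(e+\|G\|/\Gamma))^3$ calls on average. It is computed with probability $2^{1-j}$, and summing over $j$ finishes the proof. □

**Lemma 2.** *Scheme (2.1) satisfies $\mathbb EF_1(x^n)-F^*\le CR^2/n^2$ and makes at most $Cn/\gamma^2$ calls on average.*

*Proof.* Write $G_k=G(y^k)$, let $\mathbb E_k$ be the expectation given the first $k-1$ steps, and put $b_k=\mathbb E_k\hat G_k-G_k$. Since $n\ge16$, Lemma 1 gives $\|b_k\|\le2\Gamma+\|G_k\|/8$. By smoothness of $F_1$,

$$\mathbb E_kF_1(x^k)\le F_1(y^k)-\tfrac\tau2\|G_k\|^2+9\tau\Gamma^2.\tag{3.2}$$

Convexity and the definition of $y^k$ give

$$A_k(F_1(y^k)-F^*)\le A_{k-1}(F_1(x^{k-1})-F^*)+k\langle G_k,z^{k-1}-x^*\rangle.\tag{3.3}$$

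The projection step and Lemma 1 give

$$k\langle G_k,z^{k-1}-x^*\rangle\le\frac{\|z^{k-1}-x^*\|^2-\mathbb E_k\|z^k-x^*\|^2}{\tau^2}+\frac{\tau A_k}4(\|G_k\|^2+\Gamma^2)+2Rk\|b_k\|.\tag{3.4}$$

By Young's inequality, $2Rk\|b_k\|\le\frac\tau8A_k\|G_k\|^2+CR^2/n$. Also $A_k\Gamma^2\le R^2/n$. Combining (3.2)–(3.4) and summing over $k$, we obtain

$$A_n\mathbb E(F_1(x^n)-F^*)+\frac\tau8\sum_{k=1}^nA_k\mathbb E\|G_k\|^2\le CR^2.\tag{3.5}$$

This proves the rate. For the cost, put $\xi_k=k\|G_k\|/(n\Gamma)$. Then (3.5) gives $\sum_k\mathbb E\xi_k^2\le Cn$, while

$$\ln^3(e+\|G_k\|/\Gamma)\le C\big(1+\ln^3(n/k)+\xi_k^2\big).$$

The expectations of the right side sum to at most $Cn$, and Lemma 1 applies. □

**Theorem 1.** *Assume $\mathcal R_i(p)$ with $p<1/2$ and $r\ge2L$, and let $p,R,\varepsilon,N$ be known. There is a randomized algorithm that makes at most $N$ proximal calls and $N$ gradient evaluations, makes no value calls, and returns $\hat x$ such that, with probability at least $9/10$,*

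$$F_r(\hat x)-F^*\le C\left(\frac{rR^2}{(1-2p)^4N^2}+R\sqrt{r\varepsilon}\right).$$

*Proof.* Normalize $r=1$ and take $n=\lfloor\min\{c\gamma^2N,\sqrt{R/\Delta}\}\rfloor$. If $n<16$, return $0$, for which $F_1(0)-F^*\le R^2/2$.

Otherwise run (2.1), aborting if it needs more than $N$ calls. For small $c$, Lemma 2 and Markov's inequality bound the probability of aborting by $1/20$. They give the same bound for the probability that the error exceeds $20CR^2/n^2$. □

For fixed $p$ and $\varepsilon\le rR^2/2$, neither term can be improved. The first is the lower bound for exact proximal oracles [19]. For the second, take $f=0$ and $g_\pm(x)=\sqrt{2r\varepsilon}\,|x\mp R|$ on the line. A solver that returns its input always succeeds on both functions, so they cannot be distinguished.

Without value calls, the condition $p<1/2$ is also necessary. At $p=1/2$ the solver can imitate two different functions equally often.

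By Markov's inequality, the stochastic rule of [1] with mean error at most $\varepsilon$ implies $\mathcal R_i(1/3)$ with tolerance $3\varepsilon$. Theorem 1 shows that such a quantile bound is all that is needed.

### 3.2 History-dependent failures

We start from the classical hard function $\max_s(-y_s-6s)$, which reveals one coordinate per call [9, 19]. We group its coordinates into nested blocks at about $\ln\ln N$ scales. A random fraction of the blocks receive a hidden shortcut, which lets the minimizer avoid their coordinates. The solver conceals each shortcut until the time allotted to its block has passed.

The construction ensures that one query can effectively test only one scale. The same failure budget therefore serves all scales, while their effects on the norm of the minimizer multiply.

Take $f=0$ and $r=1$. Fix $N\ge1000$, $\rho\in(0,1]$ and a randomized algorithm. Notation introduced in Section 2.1 is not used here.

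**Blocks.** Let $K_0=1000$ and $K_j=K_{j-1}^{21}$, and let $J$ be the largest index with $K_J\le N$. Choose a multiple $n$ of $K_J$ with $N+K_J\le n\le3N$. The elements of $\{1,\dots,n\}$ are called *leaves*.

For $0\le j\le J$, divide the leaves into consecutive *blocks of level $j$*, each of length $K_j$. The *children* of a block are its subblocks of the next lower level, ordered from left to right. When discussing a block of level $j\ge1$ we write

$$K=K_{j-1},\quad m=K^3,\quad M=4K^4,\quad\theta=K^{-4},\quad\eta=K^{-5},\quad\delta=K^{-7},\quad\omega=K^{-13}/16,$$

with a subscript $j$ when several levels occur.

**Coordinates.** Every coordinate has a *date*. Leaf $s$ has a coordinate $y_s$ of date $s$. A block $B$ of level $j\ge1$ introduces:

* coordinates $v_{B,1},\dots,v_{B,m}$ of date $\min B$, whose mean is denoted $\bar v_B$;
* one coordinate $w_B$ of date $\max B+1$;
* for each child $a$, coordinates $z_{a,k}$ of date $\min a+k-1$, where $1\le k\le3K$.

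For a block $a$, let $[a]$ consist of the coordinates of its leaves and those introduced by blocks $B'\subseteq a$. All of them have date at least $\min a$. Note that $z_{a,k}\notin[a]$.

**Random data.** The following choices are independent. Put $\phi=\rho/20$. Each block $B$ of positive level has $\sigma_B=0$ with probability $1-\phi$. Otherwise $\sigma_B$ is uniform on the *labels* $\{1,\dots,m\}$, and $B$ is called *marked*.

For each child $a$ and label $\sigma$, the *offset* $c_{a,\sigma}$ is uniform on $\{\omega,2\omega,\dots,M\omega\}$. Thus $0<c_{a,\sigma}\le\eta\theta/4$. We also use an extra index $\emptyset$, with $c_{\emptyset,\sigma}=0$.

**The function.** For the children $a$ of $B$, define

$$u_a=K^{-1}\big(\|x_{[a]}\|_\infty-K^{-1}\big)_+,\qquad e_a=\max_{k\le3K}\,(u_a-z_{a,k}-k\theta)_+,$$

$$S=\sum_a(e_a-\theta)_+,\qquad\psi_\emptyset=S+\frac\theta2,\qquad\psi_a=e_a+\sum_{a'<a}(e_{a'}-\theta)_+ .$$

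These functions are convex and nonnegative, and

$$\psi_a=S+\min\{e_a,\theta\}-\sum_{a'>a}(e_{a'}-\theta)_+.\tag{3.6}$$

For $a$ a child or $\emptyset$, the *piece* $(a,\sigma)$ of $B$ is the function

$$\delta\big(v_{B,\sigma}-\bar v_B-\mathbf 1_{\sigma=\sigma_B}w_B\big)+c_{a,\sigma}+\eta\psi_a.\tag{3.7}$$

Let $h_B$ be the maximum of the pieces of $B$. Define

$$\ell_s=-y_s-6s+\sum_{B\ni s}h_B,\qquad\Phi=\max\Big\{-7n,\ \max_{s\le n}\ell_s\Big\},$$

where the sum is over blocks of positive level. Then $\Phi$ is finite, convex and polyhedral.

Each $\psi_a$, including $\psi_\emptyset$, is 1-Lipschitz in each single coordinate. Summing over levels shows that $\Phi$ is Lipschitz in single coordinates with the constants

$$\tfrac32\ \text{ for }y_s,\qquad2\eta_j\ \text{ for }z_{a,k},\qquad2\delta_j\ \text{ for }v_{B,\sigma},\tag{3.8}$$

where $j$ is the level of the block that introduces the coordinate.

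**Lemma 3.** *We have $\min\Phi=-7n$. With probability at least $0.9$, some minimizer has squared norm at most $R_0^2:=2000\,n^3(1-\phi)^J$.*

*Proof.* Set $y_s=7n$ if $s$ lies in no marked block. For each marked block $B$ that lies in no larger marked block, set $v_{B,\sigma_B}=w_B=7nm/\delta$. The linear part of each of its pieces is then $-7n$. Set all other $y,v,w$ coordinates to zero.

Next set $z_{a,k}=u_a$, from the lowest level upward. Then every $e_a$ vanishes and every $\ell_s$ is at most $-7n$. So this point is a minimizer.

A maximal marked block contributes $2(7n)^2K^{20}=2(7n)^2|B|/K$ to the squared norm. The $y,v,w$ coordinates therefore have expected squared norm at most

$$49n^3\Big((1-\phi)^J+\sum_{j=1}^J\frac{2(1-\phi)^{J-j}}{K_{j-1}}\Big)\le98\,n^3(1-\phi)^J.$$

Since $3Ku_a^2\le(3/K)\|x_{[a]}\|^2$, the $z$ coordinates increase this by a factor of at most $\prod_j(1+3/K_{j-1})\le2$. Markov's inequality completes the proof. □

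**The ideal run.** Let $\Pi_t$ set the coordinates of date greater than $t$ to zero, and let $\Psi_t=\Phi\circ\Pi_t$. In the *ideal run*, call $t$ is answered exactly for $\Psi_t$.

Denote its query by $q^t$, and the final output by $q^{N+1}$. Put $x^t=\operatorname{prox}_{\Psi_t}(q^t)$ for a proximal call and $x^t=q^t$ for a value call. Write $\bar x^t=\Pi_tx^t$.

Fix $0<\zeta\le N^{-7}/4$. We identify our coordinates with distinct standard coordinates of $\ell^2$, in order of date. The law of $q^1,\dots,q^t$ depends only on the identifications for dates less than $t$. Every element of $\ell^2$ has entries tending to zero. So we can choose each new coordinate far enough out that the event

$$\mathcal E=\{\text{for all }t\le N+1,\text{ the coordinates of }q^t\text{ of date}\ge t\text{ have modulus}<\zeta\}$$

has probability at least $0.9$. This identification is deterministic.

Let $O_t$ be the open set on which:

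* all coordinates of date greater than $t$ have modulus less than $\zeta$;
* $|y_t|<2$;
* each $z$ coordinate of date $t$ has modulus less than its $\theta/2$.

For a proximal call, $q^t-x^t\in\partial\Psi_t(x^t)$. Hence (3.8) shows that $x^t\in O_t$ on $\mathcal E$. The same is immediate for a value call.

At call $t$, a block is *current* if it contains $t$. A leaf $s$ is *live* if $\ell_s(\bar x^t)\ge\Phi(\bar x^t)-1$. A piece of $B$ is *live* if its value at $\bar x^t$ is at least $h_B(\bar x^t)-\delta^2$; its label is then also called live.

Call $t$ is *suspect* if $x^t\in O_t$ and some current block $B$ contains a live leaf and has $\sigma_B$ among its live labels.

**Lemma 4.** *On $O_t$ we have $|\Phi-\Psi_t|\le2\zeta$. If $x^t\in O_t$ and call $t$ is not suspect, then $\Phi=\Psi_t$ near $x^t$.*

*Proof.* Let $x\in O_t$. We first show that $e_a(x)=e_a(\Pi_tx)$ for every $a$. The function $u_a$ ignores coordinates of modulus less than $1/K$. If $\min a>t$, both values of $e_a$ are zero. Otherwise, if some $z_{a,k}$ has date greater than $t$, its term in $e_a$ is dominated by the term whose $z$ coordinate has date $t$. This proves the claim.

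Replacing $x$ by $\Pi_tx$ therefore changes each piece by at most $3\delta\zeta<\delta^2$, and each $\ell_s$ by at most $2\zeta$. The first assertion follows.

At $\bar x^t$, a current block has $w_B=0$, and so $h_B\ge0$. A block starting after $t$ has $h_B=\eta\theta/2$. Since $|y_t|<2$, we get $\ell_s(\bar x^t)\le\ell_t(\bar x^t)-3$ for $s>t$. Thus every live leaf satisfies $s\le t$.

Now let $x$ be close to $x^t$, let $s$ be live, and let $B\ni s$. If $\max B<t$, every piece of $B$ has the same value at $x$ and $\Pi_tx$. If $B$ is current, this holds for every piece whose label is not $\sigma_B$. Pieces with label $\sigma_B$ are not live and change by less than $\delta^2$, so they do not affect $h_B$.

Hence $\ell_s(x)=\ell_s(\Pi_tx)$. The leaves that are not live change by at most $2\zeta<1$ and do not affect $\Phi$. □

The next two lemmas show that a query which involves the current child of $B$ can rarely make many labels of $B$ live.

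**Lemma 5.** *Suppose that $x^t\in O_t$, that $B$ is current, and that its current child $a$ has a preceding child $a^-$. If $a$ contains a live leaf, then every live piece of $B$ has index $a$ or $a^-$.*

*Proof.* All functions are evaluated at $\bar x^t$. Suppose that every coordinate in $[a]\cup[a^-]$ has modulus less than $2/K$.

Consider a block $B'$ of level $i\ge1$ contained in $a$ or $a^-$. It has at most $K$ children, and each has $e_{a'}\le4/K$. Hence $|h_{B'}|\le7\eta_i$. For $s\in a$ and $s'\in a^-$, the terms of $B$ and of larger blocks cancel, so

$$\ell_{s'}-\ell_s\ge6-4/K-14\textstyle\sum_i\eta_i>1.$$

This contradicts the existence of a live leaf in $a$.

Thus $u_b\ge K^{-2}$ for some $b\in\{a,a^-\}$. The coordinate $z_{b,3K}$ has date greater than $t$, so it is zero. It follows that

$$e_b\ge K^{-2}-3K\theta\ge2\theta.$$

By (3.6), $\psi_{a'}\le S$ for $a'<b$. The same holds for $a'>a$, because then $e_{a'}=0$. On the other hand, the last child $a^*$ with $e_{a^*}\ge\theta$ has $\psi_{a^*}=S+\theta$.

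Recall that $\psi_\emptyset=S+\theta/2$. So any piece with index outside $\{a,a^-\}$ is at least $\eta\theta/4>\delta^2$ below the piece with index $a^*$ and the same label. □

For a child $a$ of $B$, let $U_a$ be the set of labels $\sigma$ such that $(a,\sigma)$ is live at some call $t\in B$ with $\min a\le t<\min a+2K$.

**Lemma 6.** $\mathbb E|U_a|\le2K^2$.

*Proof.* Condition on the algorithm's coins and on all random data except the vector $c_a=(c_{a,\sigma})_\sigma$. For $t<\min a$ we have $e_a\circ\Pi_t=0$, so each piece $(a,\sigma)$ is dominated by $(\emptyset,\sigma)$. The answers to these calls do not depend on $c_a$.

For each call in the definition of $U_a$, record the labels that enter $U_a$ at that call. If there are any, also record the offset of the smallest one. We claim that this record determines $c_{a,\sigma}$ for all $\sigma\in U_a$.

Take two offset vectors with the same record, and suppose that their runs agree before call $t$. They then have the same query $q^t$. If $(a,\sigma)$ and $(a,\sigma')$ are both live, then (3.7) and (3.8) give

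$$\big|c_{a,\sigma}-c_{a,\sigma'}+\delta\big(v_{B,\sigma}(q^t)-v_{B,\sigma'}(q^t)\big)\big|\le5\delta^2<\omega/2.$$

Offsets are multiples of $\omega$, so the query determines their difference. The two vectors therefore agree on all labels recorded up to call $t$.

Now delete the pieces $(a,\sigma)$ whose labels have not yet been recorded. In each run this leaves $\Psi_t$ unchanged near $x^t$, so it does not change the answer. The two reduced functions are identical. Hence the two answers agree, and the claim follows by induction.

There are at most $(2Km)^\nu M^{2K}$ records with $\nu$ labels, and each has probability at most $M^{-\nu}$. Since $M=4Km$ and $K\ge1000$,

$$\mathbb P(|U_a|\ge K^2)\le M^{2K}2^{1-K^2}\le1/K.$$

As $|U_a|\le K^3$, the lemma follows. □

**Lemma 7.** *The expected number of suspect calls is at most $2\phi N$.*

*Proof.* The functions $\Psi_1,\dots,\Psi_t$ do not depend on $\sigma_B$ for current blocks $B$. Neither do $x^t$, the live leaves, or the live pieces of current blocks. Condition on these objects. If $x^t\in O_t$, call $t$ is suspect with probability at most

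$$\phi\sum_B\frac{\#\{\text{live labels of }B\}}{m},\tag{3.9}$$

where the sum is over current blocks of positive level that contain a live leaf.

The smallest such block contributes at most 1 to the sum. For each larger one, its current child $a$ contains a live leaf. By Lemma 5, it contributes at most $(|U_a|+|U_{a^-}|)/m$, unless $a$ is its first child. By Lemma 6 this quantity has mean at most $4/K$.

At level $j$, at most $nK_{j-1}^{-20}$ calls fall in first children. Summing (3.9) over $t$ therefore gives at most

$$\phi N\Big(1+\sum_{j\ge1}\big(4K_{j-1}^{-1}+3K_{j-1}^{-20}\big)\Big)\le2\phi N.\qquad\square$$

We can now prove the main result.

**Theorem 2.** *Let $N\ge1000$, $\rho\in(0,1]$ and $r,R,\varepsilon'>0$. Consider any randomized algorithm on $\ell^2$ that makes $N$ calls, each a proximal call with parameter $r$ or a value call with accuracy $\varepsilon'$. There exist a finite polyhedral convex function $F=g$ with a minimizer of norm at most $R$, and an oracle obeying $\mathcal R_h(\rho)$ with $\varepsilon=0$, such that the output satisfies*

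$$F(\hat x)-F^*\ \ge\ F_r(\hat x)-F^*\ \ge\ \frac{rR^2\,(\ln N)^{\rho/61}}{40000\,N^2}\tag{3.10}$$

*with probability at least $0.7$.*

*Proof.* By Lemma 7 and Markov's inequality, more than $\rho N$ calls are suspect with probability at most $0.1$. So with probability at least $0.7$ three things hold together: there are at most $\rho N$ suspect calls, $\mathcal E$ occurs, and the norm bound of Lemma 3 holds.

Fix the random data so that this event has probability at least $0.7$ over the algorithm's coins. The resulting $\Phi$ has a minimizer of norm at most $R_0$.

The oracle follows the ideal run until doing so would exceed the failure budget or the value tolerance. From then on it answers exactly. By Lemma 4, this switch never occurs on the event above if $\zeta$ is small enough.

By (3.7), $\Phi$ is bounded below by the affine function

$$\lambda(x)=-y_n-6n+\sum_{B\ni n}\delta\big(v_{B,1}-\bar v_B-\mathbf 1_{\sigma_B=1}w_B\big).$$

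Its gradient has norm at most 2, and all its coordinates have date greater than $N$. On $\mathcal E$, the Moreau envelope of $\Phi$ at $\hat x$ is therefore at least $\lambda(\hat x)-2\ge-6n-3$. The error is at least

$$\frac n2=\frac{R_0^2(1-\phi)^{-J}}{4000\,n^2}.$$

Since $N<K_{J+1}$, we have $21^{J+1}>\ln N/\ln1000$. Hence

$$(1-\phi)^{-J}\ge e^{\phi J}\ge0.9(\ln N)^{\rho/61}.$$

Together with $n\le3N$, this proves (3.10) for $r=1$ and $R=R_0$.

For general $r$ and $R$, put $\kappa=R/R_0$, apply the construction to the rescaled algorithm, and take $F(x)=r\kappa^2\Phi(x/\kappa)$. Choose $\zeta$ so that $2r\kappa^2\zeta\le\varepsilon'$. □

The fraction $\rho$ may depend on $N$. So a method with worst-case rate $O(N^{-2})$ on $\ell^2$ tolerates at most $O(N/\ln\ln N)$ history-dependent failures. The theorem also limits the confidence attainable under independent failures.

**Corollary 1.** *Let $p\in(0,1)$. Theorem 2 holds with $\mathcal R_i(p)$ in place of $\mathcal R_h(\rho)$ and with probability $0.7p^{\rho N}$ in place of $0.7$. In particular, for no fixed $\alpha>0$ can an algorithm on $\ell^2$ guarantee error $O(rR^2/N^2)$ with probability $1-e^{-\alpha N}$.*

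*Proof.* Whenever the oracle of Theorem 2 would fail, let it do so with probability $p$ and otherwise answer exactly. Given the algorithm's coins, the original run is reproduced with probability at least $p^{\rho N}$. For the last assertion, choose $\rho$ with $\rho\ln(1/p)<\alpha$. □

## 4 Connection with the catalyst framework

Theorem 2 concerns the catalyst setting $f=0$ with $\varepsilon=0$. In the same setting, applying a catalyst recursively and voting on its intermediate results loses only a small power of $N$.

Take $r=1$. A pair $(x,s)$ is *genuine* if $s\in\partial F(x)$. This holds exactly when a successful call at $x+s$ returns $x$, and then $s=G(x+s)$.

Fix an integer $b\ge2$ and put $\sigma=10^{-3}b^{-3}$. A *solution of the task* $(\lambda,q,s_0)$ is a genuine pair with

$$\|x+\lambda s-q\|\le\sigma\lambda\|s-s_0\|.\tag{4.1}$$

This is a relative criterion of the type used in [20].

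We use Proposition 2 of [4]. It concerns Nesterov's method with momentum $(k-1)/(k+2)$, stepsize $1/\Lambda$ and gradient errors $e_i$, applied to a $\Lambda$-smooth convex function. If the starting point is at distance $D$ from a minimizer, the error after $k$ steps is at most

$$\frac{2\Lambda}{(k+1)^2}\Big(D+\frac2\Lambda\sum_{i\le k}i\|e_i\|\Big)^2.\tag{4.2}$$

**Lemma 8.** *Any task with parameter $b^2\lambda$ can be solved from solutions of $B=O(b\ln b)$ adaptively chosen tasks with parameter $\lambda$.*

*Proof.* Rescale $F$ so that $\lambda=1$, and let the task be $(b^2,q,s_0)$. Put $\mu=1/(b^2-1)$ and $\psi(y)=F_1(y)+\frac\mu2\|y-q\|^2$. This function is $\mu$-strongly convex and $\Lambda$-smooth, with $\Lambda=1+\mu=b^2\mu$. Let $y^*$ be its minimizer.

A solution $(x,s)$ of the task $(1,y,\mu(q-y))$ gives a vector $d=s+\mu(y-q)$ with

$$\|d-\nabla\psi(y)\|\le\|x+s-y\|\le\sigma\|d\|\le2\sigma\|\nabla\psi(y)\|.$$

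Run $8b$ steps of Nesterov's method with these approximate gradients. While the bracket in (4.2) is at most $2D$, iterate $k$ is within $4bD/(k+1)$ of $y^*$. The next query is then within $6bD$ of $y^*$, so its gradient error is at most $12\sigma b\Lambda D$.

Since $864\sigma b^3\le1$, induction shows that the bracket stays at most $2D$. Thus the $8b$ steps halve the distance to $y^*$.

Put $s^*=\mu(q-y^*)$ and start from $q-s_0/\mu$, which is at distance $\|s^*-s_0\|/\mu$ from $y^*$. After $O(\ln b)$ halvings, one more task gives $\|d\|\le\frac\sigma2\|s^*-s_0\|$. We have $\|s-s^*\|\le\|d\|+\|\nabla\psi(y)\|\le3\|d\|$, so $\|s-s_0\|\ge\frac12\|s^*-s_0\|$. Finally,

$$\|x+b^2s-q\|=\|(x+s-y)+d/\mu\|\le b^2\|d\|\le\sigma b^2\|s-s_0\|.\qquad\square$$

**Theorem 3.** *Let $f=0$ and $\varepsilon=0$. For every $\beta>0$ there are $\rho>0$, $C_\beta$ and a deterministic algorithm that, under $\mathcal R_h(\rho)$, makes at most $N\ge2$ proximal calls and returns $\hat x$ with*

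$$F(\hat x)-F^*\le C_\beta\,rR^2N^{-2+\beta}.$$

*Proof.* Put $T_j=(2B)^j$. We define a routine of level $j$ for tasks with parameter $b^{2j}$. At level 0, make one call at $q$, obtain $x$, and return $(x,q-x)$.

An *attempt* at level $j\ge1$ runs the procedure of Lemma 8 with the routine of level $j-1$ and obtains a pair $(x,s)$. It then holds a *vote* of $T_j/2$ calls at $x+s$. The pair is returned if (4.1) holds and more than half of the answers equal $x$. Otherwise the attempt is rejected and a new one begins.

Call a vote *rigged* if at least half of its calls fail, and regard a failed level-0 call as a rigged vote of level 0. A rigged vote of level $j$ contains at least $T_j/4$ failures.

If an attempt is rejected, then either its own vote was rigged, or one of its subroutines returned a false pair after a rigged vote. Charge the attempt to that vote. No vote is charged twice. So the sum of $T_j$ over all rejected attempts is at most $8B\rho N$.

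By induction on the level, the routine of level $J$ never makes more calls than $T_J$ plus this sum. Choose $\rho=1/(16B)$ and the largest $J$ with $T_J\le N/2$. The routine then stops within $N$ calls. Its final vote is not rigged, because $T_J/4>\rho N$.

Apply it to the task $(\lambda,0,0)$ with $\lambda=b^{2J}$. The returned pair is genuine, and (4.1) gives

$$F(x)-F^*\le\langle s,x-x^*\rangle\le R\|s\|-\tfrac\lambda2\|s\|^2\le\frac{R^2}{2\lambda}.$$

Here $\lambda\ge(N/4B)^{2\ln b/\ln(2B)}$. The exponent tends to 2 as $b\to\infty$, so a large enough $b$ proves the theorem. □

## 5 Conclusion

When proximal steps can fail arbitrarily, independence affects the attainable rate. With exact successful calls and constant confidence, independent failures of any fixed probability below $1/2$ leave the order $N^{-2}$ intact. On $\ell^2$, no algorithm retains that order under a fixed positive fraction of history-dependent failures. For $f=0$ and small fractions, the loss lies between a power of $\ln N$ and a small power of $N$. Determining which of these is the true order remains open.
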